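# The Sharp Shift from Euclidean Distance to a Positive Definite Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subtracting a distance matrix from a constant is the simplest way to obtain a kernel matrix, and the bijection of Shen and Vogelstein takes this constant to be the largest distance. The resulting matrix need not be positive semidefinite. In this paper, we determine how large the constant must be. For $n$ Euclidean points, the worst case is $\sqrt{\tfrac12\log n}+o(1)$ times the largest distance. More generally, for $n$ points in the unit ball of $\mathbb R^p$ and any power $0<\alpha<2$ of the distance, we find the worst-case constant up to a factor $1+o(1)$, uniformly in $p\ge2$. The formula is explicit and has a crossover when $p$ is proportional to $\log n$. It is attained asymptotically by an independent sample with uniform radii and uniform directions.

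## 1 Introduction

Distance covariance [1] and the Hilbert–Schmidt independence criterion can be translated into each other by converting a metric into a kernel. The conversion of Sejdinovic et al. [2] yields a positive definite kernel from any metric of negative type, but it depends on a base point. Shen and Vogelstein [3] proposed subtracting each distance from the largest distance in the sample. Their kernel is translation invariant, keeps the ordering of neighbors, and gives the same permutation test.

Theorem 2(4) in the arXiv version of [3] also asserts that this kernel is positive definite whenever the metric has negative type. That assertion fails for eleven Euclidean points (Section 4.1). The testing equivalence is unaffected, but the matrix cannot always serve as a Gram matrix or a covariance matrix. Subtracting the distances from a larger constant repairs it and retains the other properties just listed. This raises a question: *by what factor must the largest distance be multiplied so that the kernel is positive semidefinite on every Euclidean sample of size $n$?*

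In this paper, we show that the factor is
$$\sqrt{\tfrac12\log n}+o(1).$$
This follows from an asymptotic formula for the constant required by $n$ points in a ball, valid in every dimension $p\ge2$ and for every exponent $0<\alpha<2$. The known values for a whole ball [4, 5] are the limiting case $\log n\gg p$. The proof reduces the problem to Szegő's extremal problem for analytic functions, where the sample size enters by raising a weight to a floor of about $1/n$. Section 4 gives examples, and the appendix contains the proofs.

## 2 Background

### Shifted Kernels and Maximal Energy

Fix $0<\alpha<2$. The Euclidean metric is the case $\alpha=1$. For a sample $\mathbf X=\{x_1,\dots,x_n\}$ in $\mathbb R^p$, let $\mathbf D_{jl}=\|x_j-x_l\|^\alpha$, and let $\mathbf J$ be the matrix of ones. The bijective induced kernel matrix of [3] is $\max(\mathbf D)\mathbf J-\mathbf D$. The fixed-point induced kernel of [2], based at the origin and scaled as in [3], is
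$$\tilde k(x,x')=\|x\|^\alpha+\|x'\|^\alpha-\|x-x'\|^\alpha .$$

**Definition 1.** The *least shift* $M(\mathbf X)$ is the smallest $c$ for which $c\mathbf J-\mathbf D$ is positive semidefinite. Its worst cases are
$$M_{n,p}=\sup_{\|x_1\|,\dots,\|x_n\|\le1}M(\mathbf X),\qquad \Lambda_{n,p}=\sup_{\mathbf D\ne0}\frac{M(\mathbf X)}{\max(\mathbf D)},\qquad \Lambda_n=\sup_p\Lambda_{n,p},$$
where the first two suprema run over samples of size $n$ in $\mathbb R^p$.

By negative type, $a^T\mathbf Da\le0$ whenever $\sum_ja_j=0$. Any other vector can be rescaled to have sum one, so
$$M(\mathbf X)=\sup\Big\{a^T\mathbf Da:\ a\in\mathbb R^n,\ \sum_ja_j=1\Big\}.\tag{1}$$
This is the maximal energy of Alexander and Stolarsky [6]. For $\alpha=1$ and distinct points it has several other descriptions [6, 7]:

- It equals $1/(\mathbf 1^T\mathbf D^{-1}\mathbf 1)$.
- It is the derivative at zero of the magnitude function.
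- It is twice the squared radius of the smallest Hilbert sphere into which the square-root metric embeds.

### Known Bounds

For the whole unit ball of $\mathbb R^p$, the maximal energy is
$$B_p=\frac{\Gamma(1-\alpha/2)\,\Gamma((p+\alpha)/2)}{\Gamma(p/2)}.$$
Hinrichs, Nickolas and Wolf [4] proved this for $\alpha=1$, and Carando, Galicer and Pinasco [5] reduced general $\alpha$ to the interval. The closed form is also known in geostatistics, through Matheron's locally equivalent stationary covariances [8]. We recover it along the way.

Nickolas and Wolf [9] studied maximal energy as a function of cardinality. For general metrics of negative type, its ratio to the diameter is unbounded already on five points [9, Theorem 3.8], so some geometric assumption is necessary.

For Euclidean samples, one can average over one-dimensional projections as in [5, Proposition 2.9], then bound the maximum of $n$ Gaussian variables. For $\alpha=1$ this gives $M_{n,p}\le\sqrt{\pi\log n}$. We show that this bound is too large by the factor $\sqrt\pi$ in high dimension. We know of no earlier lower bound of this order.

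## 3 Main Results

We first give three estimates for the fixed-point kernel. We then use them to find the least shift in a ball, and finally return to the bijection. Throughout,
$$\beta=\frac\alpha2,\qquad\gamma=\frac\alpha4,\qquad\rho=\frac p2,\qquad L=\log n,\qquad\varepsilon_n=\frac{\log L}{L}.$$
All constants, whether written $C$, $O(\cdot)$ or $\asymp$, depend only on $\alpha$. Asymptotic statements refer to $n\to\infty$, and $p$ may vary with $n$.

### 3.1 The Fixed-Point Kernel on a Finite Sample

For real weights $a_1,\dots,a_n$, put
$$Q=\sum_{j,l}a_ja_l\tilde k(x_j,x_l),\qquad f(z)=\sum_{j:\,x_j\neq0}a_j\|x_j\|^{2(\gamma+z)}.$$
A point at the origin contributes to neither quantity. When the weights sum to one,
$$a^T\mathbf Da=2f(\gamma)-Q.\tag{2}$$
Define a probability measure and a weight on $\mathbb R$ by
$$P(dy)=\frac{\gamma\,dy}{\pi(\gamma^2+y^2)},\qquad w(y)=\frac{\Gamma(\rho)\Gamma(\rho+\beta)}{\Gamma(1-\beta)}\left|\frac{\Gamma(1-\gamma+iy)}{\Gamma(\rho+\gamma+iy)}\right|^2,$$
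and let $Q_0=\int|f(iy)|^2w(y)\,P(dy)$.

**Theorem 1.** *For any $n$ points in $\mathbb R^p$, $p\ge1$, and any real weights, the following hold.*

1. *Radial bound: $Q\ge Q_0$.*
2. *Random directions: if each $x_j$ is replaced by $\|x_j\|\theta_j$, with the $\theta_j$ independent and uniform on the unit sphere, then $E(Q-Q_0)\le2\sum_ja_j^2\|x_j\|^\alpha$.*
3. *Rank bound:*
$$\int\frac{|f(iy)|^2}{1+|y|}\,P(dy)\le CnQ.$$

The weight $w$ decays exponentially for $|y|$ up to order $p$. Part 1 alone would therefore allow $f$ to be very large at high frequencies, and part 3 limits how far $n$ points can exploit this. Part 3 requires no separation between the points. Its proof adapts the rank argument behind Vybíral's variant of the Schur product theorem [10]; see also [11].

### 3.2 The Least Shift in a Ball

**Theorem 2.** *Let $\tau>0$ be the unique solution of*
$$\int_\tau^\infty\frac{\arctan t}{t^2}\,dt=\frac{\log n}{p}.$$
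*Then, uniformly in $p\ge2$,*
$$M_{n,p}=(1+O(\varepsilon_n))\,B_p\,\exp\left(-\frac\alpha\pi\int_0^\tau\frac{\arctan t}{t}\,dt\right).\tag{3}$$
*In particular, $M_{n,p}\sim B_p$ if and only if $p=o(\log n)$. For $p\ge\log n$,*
$$M_{n,p}=\Big(1+O\Big(\varepsilon_n+\frac{\log n}p\Big)\Big)\,\Gamma\Big(1-\frac\alpha2\Big)\Big(\frac{\log n}{\pi}\Big)^{\alpha/2}.\tag{4}$$

Since $B_p\sim\Gamma(1-\alpha/2)(p/2)^{\alpha/2}$ as $p\to\infty$, the worst $n$ points in high dimension need the same shift as a whole ball of dimension $\frac2\pi\log n$. This effective dimension is the same for every $\alpha$.

### 3.3 The Sharp Correction to the Bijection

**Theorem 3.** *For all $n,p\ge2$,*
$$2^{-\alpha}M_{n,p}\le\Lambda_{n,p}\le\min\{2^{-\alpha}B_p,\ 2^{-\alpha/2}M_{n,p}\}.\tag{5}$$
*If $p=o(\log n)$, then $\Lambda_{n,p}\sim2^{-\alpha}B_p$. If $p\ge\log n$, then*
$$\Lambda_{n,p}=\Big(1+O\Big(\varepsilon_n+\sqrt{\tfrac{\log n}p}\Big)\Big)\,\Gamma\Big(1-\frac\alpha2\Big)\Big(\frac{\log n}{2\pi}\Big)^{\alpha/2}.\tag{6}$$
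*In particular, for the Euclidean metric,*
$$\Lambda_n=\sqrt{\tfrac12\log n}+O\Big(\frac{\log\log n}{\sqrt{\log n}}\Big).$$

Thus $\Lambda_{n,p}\asymp\min(p,\log n)^{\alpha/2}$ in every regime. When $p$ is proportional to $\log n$, we obtain the leading constant of $M_{n,p}$, but determine that of $\Lambda_{n,p}$ only within a factor $2^{\alpha/2}$.

For $\alpha=1$ we have $B_3=2$ and $B_4=3\pi/4>2$. The uncorrected bijection is therefore positive semidefinite on all samples in $\mathbb R^p$ exactly when $p\le3$. This consequence can also be read from [4] by the projection argument.

The last theorem shows that a simple random sample attains the worst case.

**Theorem 4.** *Let $p=p(n)\ge2$ be arbitrary. Let $x_j=R_j\theta_j$ for $j=1,\dots,n$, with $R_j$ uniform on $[0,1]$ and $\theta_j$ uniform on the unit sphere, all independent. Then $M(\mathbf X)/M_{n,p}\to1$ in probability. If also $p/\log n\to\infty$, then*
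$$\frac{M(\mathbf X)}{\Lambda_n\max(\mathbf D)}\to1\quad\text{in probability.}$$

## 4 Examples

### 4.1 A Simplex and Its Center

Let $\alpha=1$. Take the $m$ vertices of a regular simplex with unit edges, together with its center. The center lies at distance $r=\sqrt{(m-1)/(2m)}$ from each vertex, so $\max(\mathbf D)=1$. By concavity and symmetry, (1) is maximized with equal weights on the vertices. Hence
$$M(\mathbf X)=\max_t\{2r^2t^2+2rt(1-t)\}=\frac r{2(1-r)},$$
which exceeds $1$ exactly when $m\ge10$. For $m=10$, put weight $3$ on each vertex and $-10$ on the center. Then
$$a^T(\mathbf J-\mathbf D)a=600\sqrt{9/20}-410<0.$$
The argument in [3] replaces the row sums of $\mathbf D$ by an upper bound, which is invalid when their coefficients are negative.

### 4.2 The Crossover

Table 1 evaluates the limits given by (3) for $\alpha=1$, as $n,p\to\infty$ with $(\log n)/p$ converging.

| $\tau$ | $1/4$ | $1/2$ | $1$ | $2$ | $4$ | $\infty$ |
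|---|---|---|---|---|---|---|
| $(\log n)/p$ | 2.40 | 1.73 | 1.13 | 0.67 | 0.36 | 0 |
| $M_{n,p}/B_p$ | 0.92 | 0.86 | 0.75 | 0.61 | 0.46 | 0 |
| $M_{n,p}/\sqrt{\log n}$ | 0.75 | 0.82 | 0.88 | 0.93 | 0.96 | 1 |

**Table 1.** The least shift passes from being limited by dimension to being limited by sample size.

# APPENDIX

## A Proofs

We use two standard facts about functions analytic on $\Re z>0$ [12].

- If $f$ is bounded and continuous up to the boundary, then $\log|f(\gamma)|\le\int\log|f(iy)|\,P(dy)$.
- If $f$ is in the Hardy space $H^2$, then $f(z)=\int_0^\infty\varphi(t)e^{-zt}dt$ for some $\varphi$ with $\|\varphi\|_2^2=\frac1{2\pi}\int|f(iy)|^2dy$. This is the Paley–Wiener theorem.

### Proof of Theorem 1

Let $\theta$ be uniform on the unit sphere, let $\xi$ be its first coordinate, and put $\Omega(t)=E\cos(2\sqrt t\,\xi)$. For $0<\Re s<1$, $\Re\zeta>0$ and $u>0$,
$$\int_0^\infty\frac{e^{-\zeta t}-1}{t^{s+1}}dt=\Gamma(-s)\zeta^s,\qquad\int_0^\infty\frac{\Omega(ut)-1}{t^{s+1}}dt=\frac{\Gamma(-s)\Gamma(\rho)}{\Gamma(\rho+s)}u^s.\tag{7}$$
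The second formula is the product of the classical evaluations
$$\int_0^\infty\frac{\cos(2\sqrt t)-1}{t^{s+1}}dt=\frac{\sqrt\pi\,\Gamma(-s)}{\Gamma(s+\frac12)},\qquad E|\xi|^{2s}=\frac{\Gamma(s+\frac12)\Gamma(\rho)}{\sqrt\pi\,\Gamma(\rho+s)}.\tag{8}$$
Let $\mu(dt)=\frac{\beta}{\Gamma(1-\beta)}t^{-1-\beta}dt$ on $(0,\infty)$. Taking $s=\beta$ in (7) gives
$$\|x\|^\alpha=\int(1-e^{-t\|x\|^2})\,d\mu=\frac{\Gamma(\rho+\beta)}{\Gamma(\rho)}\int(1-\Omega(t\|x\|^2))\,d\mu.\tag{9}$$

Suppose $F(t)/\min(t,1)$ is bounded, and write $\int_0^\infty F(t)t^{-s-1}dt=\Gamma(-s)H(y)$ for $s=\gamma+iy$. Plancherel's theorem in the variable $\log t$, together with $\Gamma(1-s)=-s\Gamma(-s)$, gives
$$\int|F|^2d\mu=\frac1{\Gamma(1-\beta)}\int|\Gamma(1-\gamma+iy)H(y)|^2\,P(dy).\tag{10}$$

Adjoin the point $x_0=0$ with weight $a_0=-\sum_{j\ge1}a_j$, and put $u_j=\|x_j\|^2$. For the rest of this proof, sums run from $0$ to $n$. The weights now sum to zero, and $Q=-\sum_{j,l}a_ja_l\|x_j-x_l\|^\alpha$.

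*Part 1.* Let $Z_t=\sum_ja_je^{2i\sqrt t\langle\theta,x_j\rangle}$. By (9),
$$Q=\frac{\Gamma(\rho+\beta)}{\Gamma(\rho)}\int E_\theta|Z_t|^2\,d\mu\ \ge\ \frac{\Gamma(\rho+\beta)}{\Gamma(\rho)}\int|E_\theta Z_t|^2\,d\mu.$$
Here $E_\theta Z_t=\sum_ja_j(\Omega(tu_j)-1)$. By (7), formula (10) applies with $H(y)=f(iy)\Gamma(\rho)/\Gamma(\rho+\gamma+iy)$. It shows that the right-hand side equals $Q_0$.

*Part 2.* With random directions and fixed $\theta$, the summands of $Z_t$ are independent. The mean of $Z_t$ is again $\sum_ja_j\Omega(tu_j)$. Its variance is
$$\sum_ja_j^2\big(1-\Omega(tu_j)^2\big)\le2\sum_ja_j^2\big(1-\Omega(tu_j)\big).$$
Integrating and using (9) proves the claim.

*Part 3.* By (9), $Q=\int G\,d\mu$, where $G(t)=\sum_{j,l}a_ja_le^{-t\|x_j-x_l\|^2}$. Fix $t>0$ and define
$$\Phi(x)=e^{-t\|x\|^2/2}\bigoplus_{k\ge0}\sqrt{t^k/k!}\;x^{\otimes k}\ \in\ \bigoplus_{k\ge0}(\mathbb C^p)^{\otimes k}.$$
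Then $\langle\Phi(x),\Phi(x')\rangle=e^{-t\|x-x'\|^2/2}$. The self-adjoint operator $A=\sum_ja_j\Phi(x_j)\Phi(x_j)^*$ has rank at most $n+1$, and $\operatorname{tr}A^2=G(t)$.

For $|\sigma|<\pi/2$, let $W$ be the unitary operator that multiplies the $k$th summand by $(-e^{2i\sigma})^k$. With $\zeta=1+e^{2i\sigma}=2e^{i\sigma}\cos\sigma$, we get
$$F_\sigma(t):=\sum_ja_j(e^{-t\zeta u_j}-1)=\operatorname{tr}(WA).$$
The modulus of this trace is at most the sum of the absolute eigenvalues of $A$. By Cauchy–Schwarz,
$$|F_\sigma(t)|^2\le(n+1)G(t).$$

Integrate against $\mu$ and apply (10) with $H(y)=\zeta^{\gamma+iy}f(iy)$. This gives
$$\int e^{-2\sigma y}|\Gamma(1-\gamma+iy)f(iy)|^2\,P(dy)\le\Gamma(1-\beta)(2\cos\sigma)^{-\beta}(n+1)Q.$$
Now integrate over $|\sigma|<\pi/2$. The right-hand side is integrable because $\beta<1$. On the left, $e^{-2\sigma y}$ integrates to $\sinh(\pi y)/y$. By Stirling's formula,
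$$\frac{\sinh\pi y}{y}\,|\Gamma(1-\gamma+iy)|^2\asymp(1+|y|)^{-\beta}\ge(1+|y|)^{-1},$$
which completes the proof. ∎

### Two Lemmas

Put
$$V(y)=\log\frac{w(0)}{w(y)},\qquad S(K)=\frac1{w(0)}\exp\int\min(V,K)\,dP\quad(0<K\le\infty).$$

**Lemma 1.** *For all $p\ge1$, we have $w(0)\asymp1$ and $S(\infty)=B_p$. For $p\ge2$, the following also hold.*

1. *$V$ is even, $V(0)=0$, and $0\le V'\le\pi$ on $[0,\infty)$.*
2. *$1\le S(K')/S(K)\le(K'/K)^\beta$ for $0<K\le K'<\infty$.*
3. *$S(L)=(1+O(\varepsilon_n))B_p\exp\big(-\frac\alpha\pi\int_0^\tau\frac{\arctan t}t\,dt\big)$.*

*Proof.* The ratio $\Gamma(\rho)\Gamma(\rho+2\gamma)/\Gamma(\rho+\gamma)^2$ tends to $1$ as $\rho\to\infty$, so $w(0)\asymp1$.

Let $c_1=1-\gamma$ and $c_2=\rho+\gamma$. The product formula for $\Gamma$ gives
$$V(y)=\sum_{k\ge0}\left[\log\Big(1+\frac{y^2}{(c_1+k)^2}\Big)-\log\Big(1+\frac{y^2}{(c_2+k)^2}\Big)\right].$$
All terms have the same sign, so we may integrate termwise. Using $\int\log(1+y^2/c^2)\,P(dy)=2\log(1+\gamma/c)$, we obtain
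$$\exp\int V\,dP=\left(\frac{\Gamma(c_1)\Gamma(c_2+\gamma)}{\Gamma(c_1+\gamma)\Gamma(c_2)}\right)^2=w(0)B_p.$$

*Part 1.* For $y>0$ we have $V'=\psi_{c_1}-\psi_{c_2}$, where
$$\psi_c(y)=\sum_{k\ge0}\frac{2y}{(c+k)^2+y^2}.$$
This sum decreases in $c$, and $\psi_{1/2}(y)=\pi\tanh\pi y$. Since $\frac12<c_1<c_2$, the claim follows.

*Part 2.* By part 1, $P(V>k)\le P(|y|>k/\pi)\le\beta/k$. Integrate over $K\le k\le K'$.

*Part 3.* Comparison with an integral gives $|\psi_c(y)-2\arctan(y/c)|\le2/y$. Hence $V'(y)=2\arctan(\rho/y)+O(1/y)$, uniformly in $\rho$. Put
$$V_0(y)=2\int_0^{|y|}\arctan(\rho/t)\,dt.$$
Both $V$ and $V_0$ lie between $0$ and $\pi|y|$, and $|V-V_0|\le C\log(2+|y|)$. The substitution $t\mapsto\rho/t$ shows that $V_0(\rho/\tau)=L$.

We have $\log(B_p/S(L))=\int(V-L)_+\,dP$. Both $(V-L)_+$ and $(V_0-L)_+$ vanish for $|y|\le L/\pi$. Replacing $V$ by $V_0$ therefore changes the integral by at most
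$$C\int_{L/\pi}^\infty\frac{\log(2+y)}{y^2}\,dy=O(\varepsilon_n).$$
Replacing $P(dy)$ by $\gamma\,dy/(\pi y^2)$ changes it by a further $O(L^{-2})$. Finally, integration by parts gives
$$\frac{2\gamma}\pi\int_{\rho/\tau}^\infty\frac{V_0(y)-L}{y^2}\,dy=\frac\alpha\pi\int_{\rho/\tau}^\infty\frac{\arctan(\rho/y)}y\,dy=\frac\alpha\pi\int_0^\tau\frac{\arctan t}t\,dt.\qquad∎$$

The next lemma supplies all the lower bounds.

**Lemma 2.** *Let $p\ge2$, and let $n$ be sufficiently large in terms of $\alpha$. Suppose*
$$L^{-1}\le\eta\le L^{-1/4},\qquad T=2\sqrt L/\eta,\qquad0<K\le L,\qquad N\ge L^6e^K,\qquad h=T/N,$$
*with $N$ an integer. Fix any $t_j\in[(j-1)h,jh]$ for $j=1,\dots,N$. Put $x_0=0$ and $x_j=e^{-t_j/2}\theta_j$, with independent uniform directions $\theta_j$.*

*There are weights $a_0,\dots,a_N$, not depending on the directions, with $\sum a_j=1$ and $\sum|a_j|\le L^2e^{(K+T)/2}$, such that with probability at least $1-1/L$,*
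$$\sum_{j,l=0}^Na_ja_l\|x_j-x_l\|^\alpha\ge(1-C\eta\log L)\,S(K).$$

*Proof.* We take the extremal function of Szegő's problem, smooth it, and discretize it.

*Step 1: the outer function.* Let $U=\min(V,K)$. For $\Re z>0$ define
$$g(z)=\exp\left(\frac1{2\pi}\int_{\mathbb R}\frac{z\,U(y)}{z^2+y^2}\,dy\right),\qquad f_0(z)=\frac{g(z)}{1+z/L}.$$
Since $U$ is even, $\log|g|^2$ is the Poisson integral of $U$. Thus $1\le|g|^2\le e^K$, the boundary values of $|g|^2$ are $e^U$, and $g(\gamma)^2=w(0)S(K)$.

Differentiation and integration by parts give
$$\left|\frac{g'(z)}{g(z)}\right|\le\frac1{2\pi}\int\frac{|U'(y)|}{|z-iy|}\,dy.$$
Use $|U'|\le\pi$ where $|y-\Im z|\le L$, and $\int|U'|\le2K\le2L$ elsewhere. It follows that
$$|f_0'/f_0|\le C\log L\quad\text{on the line }\Re z=\gamma.\tag{11}$$
The function $f_0$ is in $H^2$ and is real on the positive axis. By Paley–Wiener, it is the Laplace transform of a real function $\varphi_0$ with $\|\varphi_0\|_2^2\le Le^K/2$.

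*Step 2: smoothing.* Let $\varphi(t)=\varphi_0(t)e^{-\eta^2t^2/2}$, and let $f_1$ be its Laplace transform. By Cauchy–Schwarz,
$$\|\varphi\|_1\le Le^{K/2},\qquad\int_T^\infty|\varphi|\le Le^{K/2}e^{-\eta^2T^2/2}\le\frac1n.\tag{12}$$
For a standard normal variable $Z$, Fubini's theorem gives $f_1(z)=Ef_0(z+i\eta Z)$ when $\Re z>0$. Let $\Re z\downarrow0$ and use Lemma 1(1) to obtain
$$|f_1(iy)|\le Ee^{U(y+\eta Z)/2}\le e^{V(y)/2}Ee^{\pi\eta|Z|/2}\le(1+C\eta)e^{V(y)/2}.$$
By (11),
$$\left|\frac{f_1(\gamma)}{f_0(\gamma)}-1\right|\le Ee^{C\eta|Z|\log L}-1=O(\eta\log L).$$
Consequently,
$$\int|f_1(iy)|^2w\,dP\le(1+C\eta)w(0),\qquad f_1(\gamma)\ge(1-C\eta\log L)g(\gamma).\tag{13}$$

*Step 3: discretization.* Put
$$b_j=\int_{(j-1)h}^{jh}\varphi,\qquad f_2(z)=\sum_{j=1}^Nb_je^{-zt_j}.$$
The hypotheses give $he^K\le2L^{-9/2}$. By (12), for $\Re z\ge0$,
$$|f_2(z)-f_1(z)|\le\min(h|z|,2)\,Le^{K/2}+1/n.$$
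Since $\int\min(h|y|,2)^2\,P(dy)\le Ch$, the difference is $O(1/L)$ in $L^2(P)$ on the imaginary axis. It is also $O(1/L)$ at $z=\gamma$. Because $w\le w(0)$ and $g(\gamma)\ge1$, the estimates (13) hold for $f_2$ with a larger $C$. Cauchy–Schwarz also gives
$$\sum_jb_j^2\le h\|\varphi\|_2^2\le L^{-7/2}.$$

*Step 4: the weights.* First give $x_j$ the weight $b_je^{\gamma t_j}$ for $j\ge1$. The function $f$ of Section 3.1 is then $f_2$. By Theorem 1, $Q-Q_0$ is nonnegative and has mean at most $2\sum b_j^2$. By Markov's inequality, with probability at least $1-1/L$,
$$Q\le Q_0+1/L\le(1+C\eta)w(0).$$
Now let $\kappa=g(\gamma)/w(0)$. Set $a_j=\kappa b_je^{\gamma t_j}$ for $j\ge1$, and $a_0=1-\sum_{j\ge1}a_j$. By (2), on the event above the energy of these weights is
$$2\kappa f_2(\gamma)-\kappa^2Q\ge(1-C\eta\log L)\frac{g(\gamma)^2}{w(0)}=(1-C\eta\log L)S(K).$$
Finally, Lemma 1 gives $\kappa^2=S(K)/w(0)\le CL^\beta S(1)\le CL$. Hence, for large $n$,
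$$\sum_j|a_j|\le1+2\kappa e^{\gamma T}\|\varphi\|_1\le L^2e^{(K+T)/2}.\qquad∎$$

### Proof of Theorem 2

By Lemma 1(3), formula (3) is equivalent to $M_{n,p}=(1+O(\varepsilon_n))S(L)$.

*Upper bound.* Take a sample in the unit ball and weights summing to one. Then $f$ is entire and bounded on $\Re z\ge0$. Let $v$ be a positive function with $\log v\in L^1(P)$. The first Hardy space fact and Jensen's inequality give Szegő's inequality
$$f(\gamma)^2\le\exp\Big(-\int\log v\,dP\Big)\int|f(iy)|^2v\,dP.\tag{14}$$
By (2), any bound $f(\gamma)^2\le cQ$ implies $a^T\mathbf Da\le2\sqrt{cQ}-Q\le c$.

The choice $v=w$, with Theorem 1(1) and $S(\infty)=B_p$, recovers
$$M_{n,p}\le B_p\qquad\text{for all }n,p\ge1.\tag{15}$$
For $p\ge2$, choose instead
$$v(y)=w(y)+\frac{w(0)}{nL(1+|y|)}.$$
Parts 1 and 3 of Theorem 1 give $\int|f(iy)|^2v\,dP\le(1+C/L)Q$. Moreover,
$$\log\frac{w(0)}{v(y)}\le\min\{V(y),\ L+\log L+\log(1+|y|)\}.$$
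For $|y|\le L/\pi$ we have $V\le L$, so the right-hand side equals $\min(V,L)$. Elsewhere it exceeds $\min(V,L)$ by at most $\log L+\log(1+|y|)$. The $P$-integral of this excess over $|y|>L/\pi$ is $O(\varepsilon_n)$. Therefore (14) gives
$$f(\gamma)^2\le(1+C\varepsilon_n)S(L)\,Q,$$
and so $M_{n,p}\le(1+C\varepsilon_n)S(L)$.

*Lower bound.* Apply Lemma 2 with $\eta=1/L$, $N=n-1$ and $K=L-7\log L$. It produces $n$ points in the unit ball which, with probability at least $1-1/L$, satisfy
$$M(\mathbf X)\ge(1-O(\varepsilon_n))S(K)\ge(1-O(\varepsilon_n))S(L).\tag{16}$$
The last step is Lemma 1(2). This proves (3).

*The two extremes.* The exponential factor in (3) tends to $1$ if and only if $\tau\to0$, that is, if and only if $L/p\to\infty$.

If $p\ge L$, then $\tau>1$, because $\int_1^\infty t^{-2}\arctan t\,dt=\frac\pi4+\frac12\log2>1$. The equation for $\tau$ then gives $\tau\asymp p/L$ and $\rho/\tau=(1+O(L/p))L/\pi$. Also,
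$$\int_0^\tau\frac{\arctan t}t\,dt=\frac\pi2\log\tau+\int_0^{1/\tau}\frac{\arctan t}t\,dt=\frac\pi2\log\tau+O(L/p).$$
Substituting these estimates and $B_p=(1+O(1/p))\Gamma(1-\beta)\rho^\beta$ into (3) proves (4). ∎

### Proof of Theorem 3

A sample in the unit ball has $\max(\mathbf D)\le2^\alpha$, which gives the lower bound in (5). By Jung's theorem, a Euclidean set of diameter one lies in a ball of radius $1/\sqrt2$. Hence $\Lambda_{n,p}\le2^{-\alpha/2}M_{n,p}$.

By (8), $\|x\|^\alpha=(B_p/B_1)\,E|\langle x,\theta\rangle|^\alpha$. Each one-dimensional projection of a sample of diameter one lies in an interval of length one. By (15), its least shift is at most $2^{-\alpha}B_1$. Averaging over $\theta$ in (1) gives $\Lambda_{n,p}\le2^{-\alpha}B_p$. This proves (5), and the case $p=o(L)$ follows from Theorem 2.

Now let $p\ge L$. The upper bound in (6) follows from (4) and (5). For the lower bound, put $\delta=\sqrt{6L/p}$. The spherical cap estimate [13, Lemma 2.2] gives
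$$\Pr(\langle\theta_j,\theta_l\rangle<-\delta)\le e^{-p\delta^2/2}=n^{-3}\qquad(j\ne l).$$
Thus $n$ points in the unit ball with independent uniform directions satisfy
$$\max(\mathbf D)\le(2+2\delta)^{\alpha/2}\tag{17}$$
with probability at least $1-1/n$. For large $n$, some realization of the sample in (16) therefore satisfies both (16) and (17). This proves (6).

Finally, any $n$ Euclidean points embed isometrically in $\mathbb R^n$, so $\Lambda_n=\Lambda_{n,n}$. Taking $p=n$ and $\alpha=1$ in (6) gives the last assertion. ∎

### Proof of Theorem 4

Since $M(\mathbf X)\le M_{n,p}$, only a lower bound is needed. Take
$$\eta=L^{-1/4},\qquad T=2L^{3/4},\qquad K=L-3T,\qquad N=\lfloor ne^{-T}\rfloor,\qquad h=T/N.$$
For large $n$ these parameters satisfy the hypotheses of Lemma 2.

The variables $-2\log R_j$ have density $\frac12e^{-t/2}$. Each interval $[(k-1)h,kh)$ with $k\le N$ is missed by all of them with probability at most
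$$\exp\big(-\tfrac12nhe^{-T/2}\big)\le\exp(-e^{T/2}).$$
A union bound shows that, with probability tending to one, all $N$ intervals are occupied. With probability at least $1-1/n$, some sample point $x_*$ also has $\|x_*\|\le L/n$.

Condition on radii for which both events hold, and select one sample point for each interval. The selected points have norm at least $e^{-T/2}$, so $x_*$ is not among them. Their directions remain independent and uniform. Lemma 2 gives weights on these points and the origin whose energy, with conditional probability at least $1-1/L$, is at least
$$(1-o(1))S(K)=(1-o(1))M_{n,p}.$$
The equality uses $K/L\to1$, Lemma 1 and Theorem 2.

Move the weight at the origin to $x_*$. For each selected point $x$, the mean value theorem gives
$$\big|\,\|x-x_*\|^\alpha-\|x\|^\alpha\big|\le Ce^{T/2}L/n.$$
The energy therefore changes by at most
$$C\Big(\sum_j|a_j|\Big)^2e^{T/2}\frac Ln\le\frac{CL^5e^{K+3T/2}}n=CL^5e^{-3T/2}=o(1).$$
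The weights are now supported on the sample. Since $M_{n,p}\ge M_{2,p}=2^{\alpha-1}$, the first assertion follows from (1).

If $p/L\to\infty$, then (17), (4) and (6) show that, with probability tending to one,
$$\frac{M(\mathbf X)}{\max(\mathbf D)}\ge(1-o(1))\,2^{-\alpha/2}M_{n,p}=(1-o(1))\Lambda_n.$$
The ratio is at most $\Lambda_n$ by definition, which proves the second assertion. ∎
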